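# Sub-Cauchy Sampling: A Short Proof of Uniform Ergodicity

Claude

*Autonomous unpublished manuscript*

## Summary

Grazzi, Liu, Roberts and Yang showed that their Sub-Cauchy Projection Sampler is uniformly ergodic exactly when the target density, transported to the sphere, is bounded. We give a short, self-contained proof of this theorem. Necessity holds because the expected reciprocal of the density at most doubles in a Metropolis step. Sufficiency holds because the two-step kernel has a continuous lower bound that is positive at the south pole. Neither direction needs an estimate near the boundary of the state space, and continuity of the target is not used.

## 1. Introduction

### 1.1. Sampling heavy-tailed distributions on a sphere

Random-walk Metropolis on $\mathbb R^d$ is not geometrically ergodic when the target density $\pi$ has polynomial tails (Jarner & Hansen, 2000). One remedy is to run the chain on a bounded space. The Sub-Cauchy Projection Sampler (SCS) of Grazzi et al. (2026) identifies $\mathbb R^d$ with an open spherical cap, the *bright side*, through a projection with Jacobian $J_\theta$. It then runs a Metropolis chain for the transported density $f=\pi J_\theta$. A proposal that falls in the complement of the cap, the *dark side*, is moved on along a great circle until it comes out.

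Their main result, Theorem 1, states that for positive continuous $\pi$ the chain is uniformly ergodic if and only if $f$ is bounded. Two things complicate the proof. The density $f$ may tend to zero at the edge of the cap, and the law of a proposal that has crossed the dark side is awkward to estimate.

### 1.2. Overview of our contributions

We derive the two directions from the two sides of

$$
\frac{f(z)}{\sup f}\;\le\; a(x,z)\;\le\;\frac{f(z)}{f(x)}, \tag{1}
$$

where $a(x,z)=1\wedge\{f(z)/f(x)\}$ is the acceptance probability.

- The upper bound gives $P(1/f)\le 2/f$ for the transition kernel $P$, whatever the proposal. A chain started where $f$ is very large therefore needs many steps to reach typical values of $f$. This gives necessity.
- The lower bound, applied to every move, lets us integrate the intermediate state against the target itself, so no uniform lower bound on $f$ is needed. The only geometry left is that two open hemispheres meet unless they are opposite. This gives sufficiency.

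The theorem is due to Grazzi et al.; our contribution is the proof. We also prove the two supporting facts, the Jacobian formula and the invariance of the target, so that no result of their paper is assumed.

### 1.3. Related work

Grazzi et al. (2026, Appendix A.3) prove sufficiency by a three-step minorisation adapted from Yang et al. (2024, Theorem 2.1). They remove a collar around the dark side to bound $f$ below, and trim the hemispheres to bound the proposal density below. They then use a uniform lower bound on the volume of admissible paths and estimate the volume lost to both truncations. Waagepetersen et al. (2026) build on this argument for adaptive SCS, and Bell et al. (2024) also use three steps in the stereographic case. Our proof needs neither the truncations nor the volume estimates.

For necessity, Grazzi et al. cite Roberts & Tweedie (1996, Proposition 5.1). Applying that criterion means checking that the rejection probability has essential supremum one, which involves the relocated proposals. The closest predecessor of our argument is Theorem 1 of Kamatani & Song (2021), which rules out uniform ergodicity for an essentially unbounded target density when the proposal is reversible and has a density. Their proof also produces a factor $2^n$, by expanding the $n$-step kernel, and then analyses a minorising measure. Testing the kernel on $1/f$ replaces both steps and needs no proposal density.

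The individual tools are classical. The lower bound in (1) is the one used for the independence sampler (Mengersen & Tweedie, 1996), and Grazzi et al. apply it to the last of their three moves. Bounds on $PV/V$, with $V$ a negative power of the target, are routine in drift arguments (Roberts & Tweedie, 1996; Jarner & Hansen, 2000). Obtaining a minorisation from a continuous lower bound is the idea behind T-chains (Meyn & Tweedie, 2009, Chapter 6). Our proof of invariance combines path reversal, as in the skipping sampler of Moriarty et al. (2021), with the reversibility of geodesic motion, as in Mangoubi & Smith (2018).

In other directions, Brešar & Mijatović (2026) prove uniform ergodicity for samplers that map $\mathbb R^d$ to a ball, and Milinanni et al. (2026) study mixing times of spherical samplers.

### 1.4. Outline and notation

Sections 2.1 and 2.2 define the projection and the sampler, and Section 2.3 states the theorem. Section 3 discusses the scope of the argument. Appendices A.1 and A.2 prove the supporting facts, and Appendix A.3 proves the theorem.

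**Notation.** Let $d\ge1$. We write $z=(h_z,\ell_z)\in\mathbb R^d\times\mathbb R$ and call $\ell_z$ the latitude of $z$. The unit sphere centred at the origin of $\mathbb R^{d+1}$ is $\mathcal S^d$, its surface measure is $\sigma$, and its south pole is $s=-e_{d+1}$. For a signed measure $\lambda$ of total mass zero, $\|\lambda\|=\sup_A|\lambda(A)|$. For a kernel $P$ and a function $V\ge0$, $PV(x)=\int V(z)P(x,\mathrm dz)$.

## 2. Sampling sub-Cauchy distributions

### 2.1. The projection

Fix $\theta=(o,\mu,R)$, where $\mu\in\mathbb R^d$, $R>0$, and the observer $o$ satisfies $\|o-e_{d+1}\|<1$ and $\ell_o\in[1,2)$. Grazzi et al. define the projection on the unit sphere centred at $e_{d+1}$. We translate that sphere to the origin, so the observer is at $p=o-e_{d+1}$ and the bright side is

$$
\mathcal C=\{x\in\mathcal S^d:\ell_x<c\},\qquad c=\ell_o-1\in[0,1).
$$

For $x\in\mathcal C$, the ray from $p$ through $x$ meets the hyperplane of latitude $-1$ at

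$$
(\hat y,-1)=p+(x-p)/M,\qquad M=(c-\ell_x)/\ell_o .
$$

The Sub-Cauchy Projection of $x$ is $y=\mathrm{SCP}_\theta(x)=R\hat y+\mu$.

**Proposition 1.** *The map $\mathrm{SCP}_\theta:\mathcal C\to\mathbb R^d$ is a diffeomorphism with Jacobian*

$$
J_\theta(y)=R^d\,\frac{1-\langle p,x\rangle}{\ell_oM^{d+1}}
=R^d\,\frac{M\|\hat y-h_o\|^2+\langle\hat y-h_o,h_o\rangle+\ell_o-\ell_o^2(1-M)}{\ell_oM^d}. \tag{2}
$$

The second expression is that of Grazzi et al. (2026, Proposition 1), and the first is equivalent to Proposition 2 of Waagepetersen et al. (2026). Both are verified in Appendix A.1.

Let $\pi:\mathbb R^d\to(0,\infty)$ be a Borel probability density. By Proposition 1, it corresponds to the probability measure $\Pi$ on $\mathcal C$ given by

$$
\Pi(\mathrm dx)=f(x)\,\sigma(\mathrm dx),\qquad f(x)=\pi(y)J_\theta(y),\quad y=\mathrm{SCP}_\theta(x).
$$

### 2.2. The sampler

Fix a step size $h>0$. From the state $x$, draw a centred Gaussian vector $\xi$ in the tangent space $x^\perp$ with covariance $h^2I$. The initial proposal is $x'=(x+\xi)/\|x+\xi\|$. As shown in Appendix A.1, its density with respect to $\sigma$ is

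$$
q(x,z)=\begin{cases}\kappa\,t^{-(d+1)}\exp\{-(t^{-2}-1)/(2h^2)\},&t=\langle x,z\rangle>0,\\[2pt]0,&\text{otherwise},\end{cases} \tag{3}
$$

where $\kappa$ is the Gaussian normalising constant. The first expression tends to zero as $t\downarrow0$, so $q$ is continuous on $\mathcal S^d\times\mathcal S^d$.

Put $u=\xi/\|\xi\|$, $\alpha=\arctan\|\xi\|$ and

$$
x^{(k)}=\cos(k\alpha)\,x+\sin(k\alpha)\,u,\qquad k\ge0,
$$

so that $x^{(0)}=x$ and $x^{(1)}=x'$. The final proposal is $x^\star=x^{(K)}$. If $x'\in\mathcal C$, then $K=1$. Otherwise $K$ is given by the *stepping-out* rule

$$
K=\min\{k\in\mathbb N:k\alpha>\phi+\gamma\},\qquad
\phi=\arccos(\ell_x/r),\quad\gamma=\arccos(c/r), \tag{4}
$$

where $r=(\ell_x^2+\ell_u^2)^{1/2}$. The borderline event $\ell_{x'}=c$ has probability zero, so its treatment does not affect the chain.

The chain moves to $x^\star$ with probability $a(x,x^\star)$ and otherwise stays at $x$. Write $Q(x,\cdot)$ for the law of $x^\star$ and $P$ for the transition kernel. The SCS chain on $\mathbb R^d$ is the image of this chain under $\mathrm{SCP}_\theta$.

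**Proposition 2.** *The proposal $x^\star$ lies in $\mathcal C$, and $\Pi$ is invariant for $P$.*

The proof is in Appendix A.2.

### 2.3. Uniform ergodicity

Total variation distance is preserved by $\mathrm{SCP}_\theta$. Hence SCS is *uniformly ergodic* precisely when there are $C<\infty$ and $\rho\in(0,1)$ such that

$$
\|P^n(x,\cdot)-\Pi\|\le C\rho^n\qquad\text{for all }x\in\mathcal C,\ n\ge1 .
$$

**Theorem 1** (Grazzi et al., 2026, for continuous $\pi$). *Let $\pi$ be a positive probability density on $\mathbb R^d$. For every $h>0$ and every $\theta$ as above, with $\ell_o\in[1,2)$, SCS is uniformly ergodic if and only if*

$$
\sup_{y\in\mathbb R^d}\pi(y)J_\theta(y)<\infty .
$$

The proof is in Appendix A.3. The condition does not in fact depend on $\theta$, which gives Corollary 1 of Grazzi et al. together with its converse.

**Corollary 1.** *In the setting of Theorem 1, SCS is uniformly ergodic if and only if $\pi$ is sub-Cauchy, that is, $\sup_y\pi(y)(1+\|y\|^2)^{(d+1)/2}<\infty$.*

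*Proof.* Both $1-\langle p,x\rangle$ and $\|x-p\|$ lie in $[1-\|p\|,2]$, and

$$
1/M=(\|\hat y-h_o\|^2+\ell_o^2)^{1/2}/\|x-p\| .
$$

By (2), $J_\theta(y)$ therefore lies between two positive constant multiples of $(1+\|y\|^2)^{(d+1)/2}$. Apply Theorem 1. $\square$

## 3. Discussion

The proof of Theorem 1 uses the stepping-out rule only through Proposition 2. We end with two consequences of the argument and its limits.

1. *Other rules for the dark side.* The theorem holds, with the same proof, for any way of returning dark proposals to $\mathcal C$ that keeps $\Pi$ invariant under the same acceptance probability. Rejecting them is one such rule. Waagepetersen et al. (2026, Algorithm 2) propose others.

2. *The stereographic sampler.* When the observer is at the north pole, $\mathcal C=\mathcal S^d\setminus\{-s\}$ and $Q$ has the symmetric density $q$. With $g$ as in (6) below, the function $\int q(x,z)g(z,w)\,\Pi(\mathrm dz)$ is continuous, and it is positive at $w=s$ for every $x\in\mathcal S^d$. Using it in place of $g$, and $P^3$ in place of $P^2$, recovers Theorem 2.1 of Yang et al. (2024).

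3. *Rates of convergence.* Like the original proof, ours gives no useful dependence on the dimension. Grazzi et al. also remark within their proof that geometric ergodicity fails when $f$ is unbounded. That remark is not part of their theorem, and we do not reprove it.

## A. Appendix

### A.1. Jacobian and proposal density

Each downward ray from $p$ meets $\mathcal C$ once and the hyperplane of latitude $-1$ once, both transversally. So $\mathrm{SCP}_\theta$ is a diffeomorphism.

A surface element $\mathrm dA$ at a point $w$, with unit normal $v$, subtends at $p$ the solid angle $|\langle w-p,v\rangle|\,\|w-p\|^{-(d+1)}\,\mathrm dA$. Corresponding elements of the sphere and the hyperplane subtend the same solid angle, so

$$
\frac{\langle x-p,x\rangle}{\|x-p\|^{d+1}}\,\sigma(\mathrm dx)=\frac{\ell_o}{(\|x-p\|/M)^{d+1}}\,\mathrm d\hat y .
$$

Since $\mathrm dy=R^d\,\mathrm d\hat y$, this gives the first expression in (2). For the second, substitute $x-p=M(\hat y-h_o,-\ell_o)$ and $p=(h_o,\ell_o-1)$ into $\langle x-p,x\rangle$. This proves Proposition 1.

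The same computation applies to the projection from the origin onto the tangent hyperplane at $x$. It shows that the map $z\mapsto\xi=z/t-x$, where $t=\langle x,z\rangle>0$, has Jacobian $t^{-(d+1)}$. As $\|\xi\|^2=t^{-2}-1$, formula (3) follows. $\square$

### A.2. Proof of Proposition 2

In this subsection $\pi$ denotes the angle.

*The index $K$ is the first $k\ge1$ with $x^{(k)}\in\mathcal C$.* We may suppose that $x'$ is dark, that is, $\ell_x\cos\alpha+\ell_u\sin\alpha\ge c$. Since $0<\alpha<\pi/2$ and $\ell_x\cos\alpha<c$, we have $\ell_u>0$. The latitude of $\cos(t)x+\sin(t)u$ is therefore $r\cos(t-\phi)$, where $\gamma<\phi<\pi$ and $\gamma\le\pi/2$. So the dark angles in $[0,2\pi]$ form the interval $[\phi-\gamma,\phi+\gamma]$, which contains $\alpha$. By (4), it also contains $2\alpha,\dots,(K-1)\alpha$, whereas $\phi+\gamma<K\alpha\le\phi+\gamma+\alpha<2\pi$.

*The proposal is symmetric.* Let $x$ be uniform on the whole sphere, and generate $u$, $\alpha$ and the points $x^{(j)}$ as in Section 2.2. Given $\alpha$, the pair $(x,u)$ is distributed as the first two columns of a Haar orthogonal matrix. For each $k$, its law is thus unchanged by the orthogonal column operation

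$$
(x,u)\mapsto\bigl(\cos(k\alpha)\,x+\sin(k\alpha)\,u,\ \ \sin(k\alpha)\,x-\cos(k\alpha)\,u\bigr).
$$

This operation replaces $x^{(j)}$ by $x^{(k-j)}$, so $(x^{(0)},\dots,x^{(k)})$ has the same law as its reversal. For Borel sets $A,B\subset\mathcal C$, it follows that

$$
\int_AQ(x,B)\,\sigma(\mathrm dx)=\sigma(\mathcal S^d)\sum_{k\ge1}\mathbb P\bigl(x^{(0)}\in A,\ x^{(j)}\notin\mathcal C\text{ for }0<j<k,\ x^{(k)}\in B\bigr)
$$

is symmetric in $A$ and $B$. Hence the measure of accepted moves,

$$
a(x,z)\,\Pi(\mathrm dx)\,Q(x,\mathrm dz)=\{f(x)\wedge f(z)\}\,\sigma(\mathrm dx)\,Q(x,\mathrm dz),
$$

is symmetric. Rejections contribute only on the diagonal, so $P$ is $\Pi$-reversible and $\Pi P=\Pi$. $\square$

### A.3. Proof of Theorem 1

We show that $P$ is uniformly ergodic if and only if $F=\sup_{\mathcal C}f$ is finite.

**Necessity.** Let $V=1/f$. The upper bound in (1) reads $a(x,z)V(z)\le V(x)$. Separating acceptance from rejection,

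$$
PV(x)\le\int a(x,z)V(z)\,Q(x,\mathrm dz)+V(x)\le2V(x). \tag{5}
$$

Put $b=\int(V\wedge1)\,\mathrm d\Pi>0$. If $P$ is uniformly ergodic, there is an $n$ such that $\|P^n(x,\cdot)-\Pi\|\le b/2$ for all $x\in\mathcal C$. As $V\wedge1$ takes values in $[0,1]$, iterating (5) gives

$$
b/2\le P^n(V\wedge1)(x)\le P^nV(x)\le2^n/f(x).
$$

Thus $F\le2^{n+1}/b<\infty$.

**Sufficiency.** Suppose $F<\infty$. Keep only the moves whose initial proposal is bright. The lower bound in (1) then gives $P(x,\mathrm dz)\ge F^{-1}q(x,z)\,\Pi(\mathrm dz)$, and applying this twice gives

$$
P^2(x,\mathrm dw)\ge F^{-2}g(x,w)\,\Pi(\mathrm dw),\qquad g(x,w)=\int_{\mathcal C}q(x,z)\,q(z,w)\,\Pi(\mathrm dz). \tag{6}
$$

Since $q$ is continuous on the compact space $\mathcal S^d\times\mathcal S^d$, so is $g$, by dominated convergence.

For $x\ne-s$, the open hemispheres centred at $x$ and $s$ meet, as both contain $(x+s)/\|x+s\|$. Their intersection lies in $\mathcal C$ because $c\ge0$, so it has positive $\Pi$-measure. On this intersection $q(x,z)q(z,s)>0$ by (3). Hence $g(x,s)>0$.

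The closure of $\mathcal C$ is compact, and it excludes $-s$ because $c<1$. So $g(\cdot,s)\ge2\epsilon$ on $\mathcal C$ for some $\epsilon>0$. By uniform continuity, $g\ge\epsilon$ on $\mathcal C\times U$ for some open neighbourhood $U\subset\mathcal C$ of $s$. Now (6) yields Doeblin's condition

$$
P^2(x,\cdot)\ge\nu:=\epsilon F^{-2}\,\Pi(\,\cdot\cap U)\qquad\text{for all }x\in\mathcal C,
$$

where $\nu$ has total mass $\beta>0$.

The standard contraction argument finishes the proof. The kernel $P^2-\nu$ is nonnegative, has mass $1-\beta$, and acts as $P^2$ on any signed measure $\lambda$ of total mass zero. Therefore $\|\lambda P^2\|\le(1-\beta)\|\lambda\|$. Since $\Pi P=\Pi$ by Proposition 2,

$$
\|P^n(x,\cdot)-\Pi\|\le(1-\beta)^{\lfloor n/2\rfloor}\qquad\text{for all }x\in\mathcal C,\ n\ge1 . \qquad\square
$$
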